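# An Elementary Proof of Global Convergence of Proximal Alternating Minimization for TV–Tikhonov Regularized Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Lin, Ng and Zhao on proximal alternating minimization (PAM) for their tensor completion model. If the regularization and proximal parameters are positive and the subproblems are solved exactly, then the iterates from any feasible initial guess have finite length and converge to a critical point. The proof uses no semi-algebraic geometry and no subdifferential calculus, and it quotes no inequality of Łojasiewicz type. Its key step is that the reciprocal of a nonzero real polynomial is a polynomial in the variables and the logarithmic derivatives, which we show by differentiating a determinant. An example shows that the distances from the iterates to their limit need not be summable, so one formula in the original corollary has to be corrected.

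**Keywords** Tensor completion · Proximal alternating minimization · Global convergence · Gradient inequality

**Mathematics Subject Classification** 90C26 · 90C30 · 26D05

## 1 Introduction

Low-rank tensor completion recovers a tensor from some of its entries. Zhou et al. [22] approached this problem by writing the unknown tensor as a $t$-product [13] of two smaller tensors. Lin, Ng and Zhao [19] added total variation (TV) and Tikhonov penalties on the factors and solved the resulting nonconvex, nonsmooth problem by proximal alternating minimization (PAM). Their main theorem [19, Theorem 4] states that the exact PAM sequence has finite length and converges to a critical point.

Their proof checks the hypotheses of two imported results. One is the abstract convergence theorem of Attouch, Bolte and Svaiter [4]. The other is the Kurdyka–Łojasiewicz inequality for nonsmooth semi-algebraic functions [8, 9]. Related analyses also take such an inequality as an input; see, e.g., [3, 5, 10].

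Most of the difficulty lies in that input, which extends the gradient inequality of Łojasiewicz [20]. Even the smooth inequality is usually derived from substantial theory: subanalytic sets and curve selection [6, 21], resolution of singularities [7, 12], or integral closure of ideals in complex analytic geometry [16, Complément 1]. A more elementary proof for holomorphic germs, based on Płoski's characteristic polynomial and Puiseux parametrizations, is given in [11]. It requires an isolated complex critical point, which cannot be assumed here.

We prove the theorem without any of these tools. The starting point is that every nonzero real polynomial $f$ satisfies

$$
\frac1f\in\mathbb R\Big[x_1,\dots,x_n,\frac{\partial_1f}{f},\dots,\frac{\partial_nf}{f}\Big].\tag{1.1}
$$

This follows from Jacobi's determinant formula, the Cayley–Hamilton theorem and two facts from a first course in algebra. Clearing denominators in (1.1) gives a gradient inequality near the whole zero level of $f$ in any bounded set. Hence we need neither a study of the cluster set nor an argument that traps the iterates near one point. The nonsmooth terms are handled by Fermat's rule on finitely many affine subspaces.

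Several ingredients are due to others. Relation (1.1) is an algebraic form of Łojasiewicz's inequality, and we do not claim the statement as new. The closest earlier arguments are [16], which approaches the inequality through integral dependence, and [11], which uses a characteristic polynomial. Our determinant computation is a matrix form of the classical trace of differential forms [14, §16]. We have not found it used to prove the gradient inequality, and this use is the main contribution of the paper. The restriction to affine subspaces is the polyhedral case of the stratification idea in [9]; see also [17, 18]. The descent estimates are standard [3, 19], and the final summation is that of [2, 10]; see also [1].

Section 2 recalls the model and the algorithm. Section 3 contains the whole convergence proof. Section 4 gives an example that corrects a formula in [19, Corollary 5], and Sect. 5 concludes.

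## 2 The Model and the PAM Algorithm

For a tensor, $\|\cdot\|_{\ell_1}$ and $\|\cdot\|_{\ell_2}$ are the norms of the vector of its entries. For a vector, $\|\cdot\|$ is the Euclidean norm. The only property of the $t$-product "$*$" needed in the proof is bilinearity.

### 2.1 The Tensor Completion Model

Let $\mathcal M\in[0,1]^{n_1\times n_2\times n_3}$ be observed on an index set $\Omega$. Let $S$ be the set of tensors with entries in $[0,1]$ that agree with $\mathcal M$ on $\Omega$, and let $\delta_S$ be $0$ on $S$ and $+\infty$ elsewhere. The model of [19] minimizes

$$
\begin{aligned}
F(\mathcal X,\mathcal B,\mathcal C)={}&\frac12\|\mathcal X-\mathcal B*\mathcal C\|_{\ell_2}^2+\frac\mu2\|\mathcal B\|_{\ell_2}^2+\frac\mu2\|\mathcal C\|_{\ell_2}^2\\
&+\delta_S(\mathcal X)+\alpha\sum_{j=1}^{m_1}\|\mathcal D_{1j}*\mathcal B\|_{\ell_1}+\alpha\sum_{j=1}^{m_2}\|\mathcal C*\mathcal D_{2j}\|_{\ell_1}
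\end{aligned}\tag{2.1}
$$

over $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, $\mathcal B\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal C\in\mathbb R^{r\times n_2\times n_3}$. Here $\alpha,\mu>0$, and the fixed tensors $\mathcal D_{1j},\mathcal D_{2j}$ represent difference operators.

List the entries of $\mathcal X,\mathcal B,\mathcal C$ in vectors $v_1,v_2,v_3$, and put $v=(v_1;v_2;v_3)\in\mathbb R^M$. Then

$$
F(v)=G(v)+g_1(v_1)+g_2(v_2)+g_3(v_3),\tag{2.2}
$$

where the polynomial $G$ is the first line of (2.1), $g_1=\delta_S$, and

$$
g_i(u)=\alpha\sum_{\ell\in\Lambda_i}|\ell(u)|,\qquad i=2,3,
$$

for finite lists $\Lambda_2,\Lambda_3$ of linear forms. The function $F$ is nonnegative, and it is finite and continuous on the closed set $\hat S=\{v\mid v_1\in S\}$. Its sublevel sets are bounded because $S$ is bounded and $\mu>0$.

If $\bar v\in\hat S$ satisfies

$$
\liminf_{w\to\bar v}\frac{F(w)-F(\bar v)}{\|w-\bar v\|}\ge0,\tag{2.3}
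$$

then, by definition, $0$ lies in the Fréchet subdifferential $\hat\partial F(\bar v)$. This set is contained in the limiting subdifferential $\partial F(\bar v)$. So (2.3) implies that $\bar v$ is critical in the sense of [19], that is, $0\in\partial F(\bar v)$.

### 2.2 The PAM Algorithm

Fix $\rho>0$ and $v^0\in\hat S$. Denote the intermediate points of the $k$th sweep by

$$
z^{k,0}=v^k,\quad z^{k,1}=(v_1^{k+1};v_2^k;v_3^k),\quad z^{k,2}=(v_1^{k+1};v_2^{k+1};v_3^k),\quad z^{k,3}=v^{k+1}.
$$

Write $z^{k,i}[u]$ for $z^{k,i}$ with its $i$th block replaced by $u$. The PAM iteration [19, (2.3)–(2.5)] is

$$
v_i^{k+1}=\arg\min_u\ F(z^{k,i}[u])+\frac\rho2\|u-v_i^k\|^2,\qquad i=1,2,3.\tag{2.4}
$$

Each subproblem is strongly convex and has a unique solution. As in the theorem of [19], the subproblems are solved exactly. (The restatement [19, (3.3)–(3.4)] prints the old superscript on blocks that have already been updated. The algorithm and the proof there use (2.4).) We put

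$$
d_k=\|v^{k+1}-v^k\|.
$$

## 3 Global Convergence Analysis of PAM Iteration

We first prove (1.1) and the resulting inequality, then estimate the iterates, and finally combine the two. Besides calculus and linear algebra, we use the following textbook facts.

**Proposition 1** ([15, Chap. VIII, §2 and Chap. III, §7])

- (i) (Noether normalization) A finitely generated integral domain $A$ over a field $\Bbbk$ contains algebraically independent elements $t_1,\dots,t_m$ such that $A$ is a finitely generated module over $\Bbbk[t_1,\dots,t_m]$.
- (ii) A finitely generated torsion-free module over a polynomial ring in one variable over a field has a basis.

For $\Bbbk=\mathbb R$, part (i) is a short induction on the number of generators $a_1,\dots,a_s$. If they satisfy a nontrivial relation, then for generic real $c_i$ the relation becomes, after scaling, a monic equation for $a_s$ over the algebra generated by the $s-1$ elements $a_i-c_ia_s$. Part (ii) comes from the Euclidean algorithm.

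**Lemma 1** *Let $f\in\mathbb R[x_1,\dots,x_n]$ be nonzero, and put $y_i=\partial_if/f$. Then $1/f$ belongs to the subalgebra $A=\mathbb R[x_1,\dots,x_n,y_1,\dots,y_n]$ of the field $\mathbb R(x_1,\dots,x_n)$.*

**Proof** Choose $t_1,\dots,t_m\in A$ as in Proposition 1 (i). Put $E=\mathbb R(t_1,\dots,t_m)$, and let $V$ be the $E$-linear span of $A$. Then $V$ is finite-dimensional, and $A$ acts on it by multiplication. Let $\chi(\lambda)=\det(f-\lambda)\in E[\lambda]$ be the characteristic polynomial of multiplication by $f$. This map is injective, so $\Delta:=\chi(0)\ne0$.

Fix $j$. Let $R_j\subset E$ be the ring of polynomials in $t_j$ whose coefficients are rational functions of the other $t$'s. By Proposition 1 (ii), the $R_j$-linear span of $A$ has a basis, which is also an $E$-basis of $V$. In this basis, multiplication by $x_i$, $y_i$ and $f$ is given by commuting matrices $X_i$, $Y_i$ and $T$ with entries in $R_j$. In particular, $\chi\in R_j[\lambda]$. Moreover,

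$$
T=f(X_1,\dots,X_n),\qquad (\partial_if)(X_1,\dots,X_n)=TY_i .
$$

Let a prime denote the entrywise derivative with respect to $t_j$. Then

$$
\frac{\Delta'}{\Delta}=\operatorname{tr}(T^{-1}T')=\sum_{i=1}^n\operatorname{tr}\big(T^{-1}(\partial_if)(X_1,\dots,X_n)\,X_i'\big)=\sum_{i=1}^n\operatorname{tr}(Y_iX_i')\in R_j.\tag{3.1}
$$

The first equality is Jacobi's formula. For the second, differentiate each monomial of $f(X_1,\dots,X_n)$ by the product rule. Each resulting term has the form $UX_i'W$, where $U,W$ are monomials in $X_1,\dots,X_n$. These commute with each other and with $T^{-1}$, so cyclicity of the trace gives $\operatorname{tr}(T^{-1}UX_i'W)=\operatorname{tr}(T^{-1}UWX_i')$.

By (3.1), $\Delta$ divides $\Delta'$ as a polynomial in $t_j$. Comparing degrees gives $\Delta'=0$, so $\Delta$ does not depend on $t_j$.

This holds for every $j$, and $\chi$ does not depend on the basis. Thus $\Delta$ is a nonzero real number. Also, each coefficient of $\chi$ lies in every $R_j$, so its denominator in lowest terms involves no $t_j$. The coefficients therefore lie in $\mathbb R[t_1,\dots,t_m]\subset A$. The Cayley–Hamilton theorem gives $\chi(f)=0$, which reads $\Delta+fa=0$ for some $a\in A$. Hence $1/f=-a/\Delta\in A$. $\square$

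**Lemma 2** *Let $\Phi$ be a finite set of real polynomials on $\mathbb R^n$, and let $K\subset\mathbb R^n$ be bounded. There exist an integer $N\ge2$ and a constant $C>0$ such that*

$$
|f(x)|^{N-1}\le C\|\nabla f(x)\|^N\qquad\text{whenever } f\in\Phi,\ x\in K,\ C|f(x)|<1.
$$

**Proof** We may discard the zero polynomial. By Lemma 1, for one sufficiently large $N$ and each $f\in\Phi$, there are polynomials $c_{f,\gamma}(x)$, indexed by multi-indices $\gamma$, such that $1/f=\sum_{|\gamma|\le N}c_{f,\gamma}\,y^\gamma$. Multiplying by $f^N$ gives the polynomial identity

$$
f^{N-1}=\sum_{|\gamma|\le N}c_{f,\gamma}\,f^{N-|\gamma|}(\nabla f)^\gamma .
$$

Let $C>0$ bound $\sum_\gamma|c_{f,\gamma}|$ on $K$ for all $f\in\Phi$. Then, on $K$,

$$
|f|^{N-1}\le C\max\{|f|,\|\nabla f\|\}^N .
$$

At a point where $0<C|f|<1$ we have $|f|^{N-1}>C|f|^N$, so the maximum must be $\|\nabla f\|$. At a point where $f=0$ there is nothing to prove. $\square$

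The next lemma replaces $F$ along the iterates by finitely many polynomials.

**Lemma 3** *Let $\{v^k\}$ be generated by (2.4) from $v^0\in\hat S$. There exist a closed ball $K$, a finite set $\Psi$ of polynomials on $\mathbb R^M$ and a constant $b>0$ such that, for every $k\ge0$,*

- (i) *$v^k\in K\cap\hat S$ and $F(v^{k+1})+\frac\rho2d_k^2\le F(v^k)$;*
- (ii) *some $p\in\Psi$ satisfies $p(v^{k+1})=F(v^{k+1})$ and $\|\nabla p(v^{k+1})\|\le b\,d_k$.*

**Proof** Comparing the minimizer in (2.4) with $u=v_i^k$ gives

$$
F(z^{k,i})+\frac\rho2\|v_i^{k+1}-v_i^k\|^2\le F(z^{k,i-1}).
$$

Thus all $z^{k,i}$ lie in $\{F\le F(v^0)\}$, which is contained in $\hat S$ and in a closed ball $K$. Summing over $i$ proves (i).

For (ii), put $v=v^{k+1}$ and define affine subspaces $L_i\ni v_i$ and linear functions $a_i$ as follows.

- $L_1$ is obtained by freezing every coordinate of $v_1$ that is observed or equals $0$ or $1$, and $a_1=0$.
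- For $i=2,3$, $L_i$ is the common kernel of those $\ell\in\Lambda_i$ that vanish at $v_i$, and $a_i=\alpha\sum_{\ell\in\Lambda_i}\operatorname{sign}(\ell(v_i))\,\ell$.

In each case, $g_i=a_i$ on a neighborhood of $v_i$ in $L_i$. Let $\pi$ be the orthogonal projection onto $L_1\times L_2\times L_3$, and put

$$
q(w)=G(w)+a_1(w_1)+a_2(w_2)+a_3(w_3),\qquad p=q\circ\pi .
$$

Then $p(v)=F(v)$. There are finitely many patterns of frozen coordinates and signs, so $p$ belongs to a finite set $\Psi$ that does not depend on $k$.

Let $\Pi_i$ be the orthogonal projection onto the linear subspace parallel to $L_i$, and let $\nabla_i$ be the gradient in the $i$th block. The $i$th block of $\nabla p(v)$ is $\Pi_i\nabla_iq(v)$. For $u\in L_i$ near $v_i$, the functions $F(z^{k,i}[u])$ and $q(z^{k,i}[u])$ differ by a constant. Fermat's rule for (2.4) on $L_i$ therefore gives

$$
\Pi_i\big(\nabla_iq(z^{k,i})+\rho(v_i^{k+1}-v_i^k)\big)=0 .
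$$

Let $c$ be a Lipschitz constant of $\nabla G$ on $K$. Since $q-G$ is linear, $c$ is also a Lipschitz constant of $\nabla q$ on $K$. Since $\|v-z^{k,i}\|\le d_k$, we get $\|\Pi_i\nabla_iq(v)\|\le(c+\rho)d_k$. So (ii) holds with $b=\sqrt3\,(c+\rho)$. $\square$

**Theorem 4** *Let $\alpha,\mu,\rho>0$, and let $\{v^k\}$ be generated by the exact PAM iteration (2.4) from any $v^0\in\hat S$. Then there is $\bar v\in\hat S$ such that*

- (i) *$v^k\to\bar v$;*
- (ii) *$0\in\hat\partial F(\bar v)\subset\partial F(\bar v)$;*
- (iii) *$\sum_{k=0}^{\infty}\|v^{k+1}-v^k\|<+\infty$.*

**Proof** By Lemma 3 (i), $F(v^k)$ decreases to a limit $F_*\ge0$. Apply Lemma 2 to $\Phi=\{p-F_*\mid p\in\Psi\}$ and the ball $K$, and put $s_k=(F(v^k)-F_*)^{1/N}$. Since $s_k\downarrow0$, Lemmas 2 and 3 (ii) give an index $k_0\ge1$ such that

$$
s_k^{N-1}\le C^{1/N}b\,d_{k-1},\qquad k\ge k_0 .
$$

With $\kappa=2NC^{1/N}b/\rho$, Lemma 3 (i) then yields, for $k\ge k_0$,

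$$
d_k^2\le\frac2\rho\big(s_k^N-s_{k+1}^N\big)\le\frac{2N}\rho s_k^{N-1}(s_k-s_{k+1})\le\kappa\,d_{k-1}(s_k-s_{k+1}).
$$

By the arithmetic–geometric mean inequality, $2d_k\le d_{k-1}+\kappa(s_k-s_{k+1})$. Summing and cancelling, we obtain

$$
\sum_{k=k_0}^{J}d_k\le d_{k_0-1}+\kappa s_{k_0}\qquad\text{for all }J\ge k_0 .
$$

This proves (iii). Hence $\{v^k\}$ is a Cauchy sequence in the closed set $\hat S$, which proves (i).

For (ii), take $w\in\hat S$, and let $w^{(i)}$ be $\bar v$ with its $i$th block replaced by $w_i$. Compare the minimizer in (2.4) with $u=w_i$ and let $k\to\infty$. Since $z^{k,i}\to\bar v$ and $F$ is continuous on $\hat S$,

$$
F(w^{(i)})-F(\bar v)\ge-\frac\rho2\|w_i-\bar v_i\|^2,\qquad i=1,2,3.
$$

In the expression

$$
F(w)-F(\bar v)-\sum_{i=1}^3\big(F(w^{(i)})-F(\bar v)\big),
$$

the functions $g_i$ cancel by (2.2), and so do the first-order Taylor terms of $G$ at $\bar v$. The expression is therefore $O(\|w-\bar v\|^2)$ as $w\to\bar v$. It follows that $F(w)-F(\bar v)\ge-O(\|w-\bar v\|^2)$ on $\hat S$. Since $F=+\infty$ off $\hat S$, (2.3) holds. $\square$

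In tensor notation, the theorem reads as follows.

**Corollary 5** (Global convergence) *Let $\alpha,\mu,\rho>0$. For any initial guess $(\mathcal X^0,\mathcal B^0,\mathcal C^0)$ with $\mathcal X^0\in S$, the exact PAM iterates converge to a critical point of (2.1), and*

$$
\sum_{k=0}^\infty\sqrt{\|\mathcal X^{k+1}-\mathcal X^k\|_{\ell_2}^2+\|\mathcal B^{k+1}-\mathcal B^k\|_{\ell_2}^2+\|\mathcal C^{k+1}-\mathcal C^k\|_{\ell_2}^2}<+\infty .
$$

## 4 An Example

The series printed in [19, Corollary 5 (iii)] sums the distances from the iterates to their limit, although the accompanying text and [19, Theorem 4] speak of finite length. This appears to be a misprint. The printed series can diverge, so Corollary 5 above is the correct form.

**Example 1** Take $n_1=n_2=n$, $n_3=r=1$, $\mu=\rho=n$ and any $\alpha>0$. Let all entries be observed and equal to $1$, so that $\mathcal X^k$ is constant. Start with all entries of $\mathcal B^0$ and $\mathcal C^0$ equal to $1$.

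We claim that all entries of $\mathcal B^k$ equal $u_{2k}$ and all entries of $\mathcal C^k$ equal $u_{2k+1}$, where

$$
u_0=u_1=1,\qquad(2+u_j^2)\,u_{j+1}=u_j+u_{j-1},\quad j\ge1.\tag{4.1}
$$

Indeed, without the TV term, each entry of the factor being updated minimizes $(1-\xi u_j)^2+\xi^2+(\xi-u_{j-1})^2$ over $\xi$, which gives (4.1). The TV term is nonnegative and vanishes at this constant minimizer, so it does not change the solution.

All $u_j$ are positive. By Theorem 4, $u_{2k}\to\beta\ge0$ and $u_{2k+1}\to\gamma\ge0$, and (4.1) gives

$$
(2+\gamma^2)\beta=\beta+\gamma=(2+\beta^2)\gamma .
$$

Adding the two equations gives $\beta\gamma(\beta+\gamma)=0$. So one limit is zero, and then the equations force the other to be zero.

Put $e_j=2u_j+u_{j-1}$. By (4.1),

$$
e_j=e_{j+1}+u_j^2u_{j+1}\le(1+u_j^2)\,e_{j+1},\qquad\text{so}\qquad 3=e_1\le e_{J+1}\prod_{j=1}^J(1+u_j^2).
$$

Since $e_{J+1}\to0$, the product diverges. Hence $\sum_ju_j^2=+\infty$, and so $\sum_ju_j=+\infty$. Finally, $\|v^k-\bar v\|\ge(u_{2k}+u_{2k+1})/2$, and therefore $\sum_k\|v^k-\bar v\|=+\infty$.

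## 5 Concluding Remark

The convergence theorem of [19] for the exact PAM iteration has been proved in full from calculus, linear algebra and Proposition 1. That proposition does not contain the difficulty: it holds over every field, whereas Lemma 1 fails for $f=x^p$ in characteristic $p$. The work done in earlier proofs by the Kurdyka–Łojasiewicz theory is done here by the computation (3.1). The argument gives no explicit value of $N$. Like the original theorem, it does not cover the inexact implementation in [19, Sect. 4], which takes one ADMM step per factor subproblem.
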